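# A two-trace proof of local superlinear convergence for quasi-Newton methods with modified quasi-Newton equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Xu proved that the DFP and BFGS methods based on their modified quasi-Newton equations converge locally and superlinearly. Their setting is that of unit steps, a Lipschitz continuous Hessian which is positive definite at the minimizer, and an angle condition on the vector parameter. We give a short, self-contained proof in the same setting. One trace formula is applied to the updated matrix and to its inverse. The sum of the two estimates bounds the sum of the squared error ratios, so no preliminary linear convergence theorem and no Dennis–Moré characterization are needed. The proof covers the convex Broyden class at once. It allows any symmetric positive-definite initial matrix, provided that the starting point lies in a neighbourhood of the minimizer which depends on that matrix.

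*Keywords:* Modified quasi-Newton equation; Broyden family of updates; Trace; Superlinear convergence

## 1. Introduction

We consider the unconstrained problem

$$\min f(x),\quad x\in\mathbb R^n,$$

where $f$ has gradient $g(x)$ and continuous Hessian $G(x)$. Given a point $x_0$ and a symmetric positive-definite matrix $B_0$, a quasi-Newton method with unit steps computes

$$x_{k+1}=x_k+\delta_k,\qquad B_k\delta_k=-g_k, \tag{1}$$

where $g_k=g(x_k)$, and stops if $g_k=0$. The usual methods require $B_{k+1}\delta_k=y_k$, with $y_k=g_{k+1}-g_k$. To make use of the values $f_k=f(x_k)$ as well, Zhang and Xu [12], extending [11], replaced $y_k$ by

$$\hat y_k=y_k+\frac{\theta_k}{\delta_k^{\rm T}u_k}\,u_k,\qquad \theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^{\rm T}\delta_k, \tag{2}$$

where $u_k$ is a vector with $\delta_k^{\rm T}u_k\ne0$. Write the Broyden family as

$$U(B,s,z,\mu)=B-\frac{Bss^{\rm T}B}{s^{\rm T}Bs}+\frac{zz^{\rm T}}{s^{\rm T}z}+\mu ww^{\rm T},\qquad w=(s^{\rm T}Bs)^{1/2}\left[\frac{z}{s^{\rm T}z}-\frac{Bs}{s^{\rm T}Bs}\right]. \tag{3}$$

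The modified updates of the convex class are then

$$B_{k+1}=U(B_k,\delta_k,\hat y_k,\mu_k),\qquad 0\le\mu_k\le1. \tag{4}$$

The choices $\mu_k\equiv1$ and $\mu_k\equiv0$ give the modified DFP and BFGS methods.

The main result of [12] (Theorems 4.4 and 4.6 there) is that these two methods converge superlinearly to a minimizer $x^*$ when $x_0$ is near $x^*$ and $B_0$ is near $G(x^*)$. It assumes that $G$ is Lipschitz continuous, that $G(x^*)$ is positive definite, and that the angle between $u_k$ and $\delta_k$ stays away from a right angle. An extension to the Broyden family is given in [10].

The proof in [12] is a reduction to the theory of Broyden, Dennis and Moré [2,4]. That theory establishes bounded deterioration in a weighted Frobenius norm and deduces linear convergence. It then returns to the matrix estimate to obtain the Dennis–Moré condition, and converts this condition into superlinear convergence. Jin and Mokhtari [6] make this route quantitative for the usual methods, with separate estimates for DFP and BFGS. Byrd and Nocedal [3] introduced the function $\operatorname{tr}B-\ln\det B$. It gives a short argument for BFGS once the errors $\|x_k-x^*\|$ are known to be summable. Rodomanov and Nesterov [8,9] use functions of this kind for the convex class, starting from a matrix that dominates the Hessian. They too prove a linear rate first.

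The purpose of this paper is to obtain the result of [12] from one inequality and one induction. In coordinates where $G(x^*)=I$, put

$$\psi(B)=\operatorname{tr}B+\operatorname{tr}B^{-1},\qquad q_k=\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}.$$

We show that, while $\psi(B_k)$ is bounded and $x_k$ is near $x^*$,

$$\psi(B_{k+1})+c\,q_k^2\le\psi(B_k)+C\|x_k-x^*\|$$

with positive constants $c$ and $C$. Summable errors therefore give a bound on $\sum q_k^2$, and a bound on $\sum q_k^2$ makes the errors summable. The induction never requires an individual step to reduce the error, which is why $B_0$ need not be near $G(x^*)$. Since $\psi(B)=\psi(B^{-1})$, the DFP and BFGS methods do not have to be distinguished.

Several ingredients are known. As far as we recall, the sum of the two traces already occurs in Ritter's analysis of variable metric methods with line searches [7], and we claim no novelty for $\psi$ itself. The single trace is used in [8] for quadratic functions when $B_k$ dominates the Hessian, and yields there a bound on a sum of squared ratios. The quadratic form in (13) below is the measure $\nu^2$ of [9]. Weak assumptions on the initial matrix appear, for other algorithms, in [1,5]. In [1] that matrix is an arbitrary positive-definite one, and an auxiliary descent step supplies the linear rate. What we offer is the short argument that combines these ingredients for the iteration (1), (4).

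Section 2 rewrites (2) in integral form, Section 3 records two facts about the updates, and Section 4 proves the theorem. No convergence result is quoted in the proofs. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A\preceq B$ when $B-A$ is positive semidefinite.

## 2. Rewriting the modified quasi-Newton equations

In this section $f$ is twice continuously differentiable near the segment from $x_k$ to $x_{k+1}$, and $\delta_k\neq0$. Put $G_t=G(x_k+t\delta_k)$ and $\varphi(t)=f(x_k+t\delta_k)$, so that $\varphi''(t)=\delta_k^{\rm T}G_t\delta_k$. Then

$$y_k=\int_0^1G_t\delta_k\,{\rm d}t,\qquad \theta_k=\int_0^1(6t-3)\,\delta_k^{\rm T}G_t\delta_k\,{\rm d}t. \tag{5}$$

Indeed, integration by parts turns the second integral into $3\varphi'(1)+3\varphi'(0)-6(\varphi(1)-\varphi(0))$.

**Lemma 2.1.** *Suppose that $\|G_t-I\|\le\eta$ for $0\le t\le1$ and that $|u_k^{\rm T}\delta_k|\ge\varrho\|u_k\|\|\delta_k\|>0$. Then*

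$$\|\hat y_k-\delta_k\|\le(1+3/\varrho)\,\eta\,\|\delta_k\|.$$

**Proof.** By (5), $\|y_k-\delta_k\|\le\eta\|\delta_k\|$. The weight $6t-3$ has integral zero, so $G_t$ may be replaced by $G_t-I$ in the formula for $\theta_k$. Hence $|\theta_k|\le3\eta\|\delta_k\|^2$. The correction to $y_k$ in (2) has norm at most $|\theta_k|/(\varrho\|\delta_k\|)$. □

Formula (5) also yields the curvature estimates of [12, Theorem 3.1], although we shall not need them. If $f$ has bounded continuous third and fourth derivatives, then $\varphi''(t)=\varphi''(1)+(t-1)\varphi'''(1)+{\rm O}(\|\delta_k\|^4)$ and $\varphi'''(1)={\rm O}(\|\delta_k\|^3)$. Since $\int_0^1(6t-2)\,{\rm d}t=1$ and $\int_0^1(6t-2)(t-1)\,{\rm d}t=0$, we get

$$\begin{aligned}\delta_k^{\rm T}\hat y_k&=\int_0^1(6t-2)\varphi''(t)\,{\rm d}t=\delta_k^{\rm T}G(x_{k+1})\delta_k+{\rm O}(\|\delta_k\|^4),\\ \delta_k^{\rm T}y_k&=\int_0^1\varphi''(t)\,{\rm d}t=\delta_k^{\rm T}G(x_{k+1})\delta_k+{\rm O}(\|\delta_k\|^3).\end{aligned}$$

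## 3. Properties of the updates

The facts in this section are classical, and we include their verification. Let $B$ be symmetric positive definite, $H=B^{-1}$ and $s^{\rm T}z>0$. Expanding (3) gives

$$U(B,s,z,1)=QBQ^{\rm T}+\frac{zz^{\rm T}}{s^{\rm T}z},\qquad Q=I-\frac{zs^{\rm T}}{s^{\rm T}z}, \tag{6}$$

and therefore

$$\operatorname{tr}U(B,s,z,1)=\operatorname{tr}B-2\,\frac{s^{\rm T}Bz}{s^{\rm T}z}+\left(1+\frac{s^{\rm T}Bs}{s^{\rm T}z}\right)\frac{z^{\rm T}z}{s^{\rm T}z}. \tag{7}$$

By the next lemma, this one formula controls every update of the convex class and also its inverse.

**Lemma 3.1.** *We have $U(B,s,z,0)^{-1}=U(H,z,s,1)$. For $0\le\mu\le1$, the matrix $B_+=U(B,s,z,\mu)$ is positive definite, and*

$$B_+\preceq U(B,s,z,1),\qquad B_+^{-1}\preceq U(H,z,s,1). \tag{8}$$

**Proof.** Put $W=U(B,s,z,0)$. Then $Ws=z$, so $HQW=I-ss^{\rm T}B/s^{\rm T}Bs$. Using (6) and $Q^{\rm T}s=0$, we find

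$$U(H,z,s,1)\,W=\left(Q^{\rm T}HQ+\frac{ss^{\rm T}}{s^{\rm T}z}\right)W=Q^{\rm T}+\frac{sz^{\rm T}}{s^{\rm T}z}=I.$$

Thus $W$ is the inverse of a positive-semidefinite matrix, and so is positive definite. By (3), $W\preceq B_+\preceq U(B,s,z,1)$. Inverting the first of these inequalities completes (8). □

## 4. Local superlinear convergence

We work under the assumptions of [12].

**(A1)** *$f$ is of class $C^2$ on an open convex set $D$ containing $x^*$, with $g(x^*)=0$ and $G(x^*)$ positive definite.*

**(A2)** *$G$ is Lipschitz continuous on $D$.*

**(A3)** *There is $\varrho\in(0,1]$ such that, at every step, $u_k\neq0$ and $|u_k^{\rm T}\delta_k|\ge\varrho\|u_k\|\|\delta_k\|$.*

We first normalize the problem. Let $S=G(x^*)^{1/2}$ and take $S(x-x^*)$ as the new variable. Multiply $\delta_k$ by $S$, multiply $g_k,y_k,u_k,\hat y_k$ by $S^{-1}$, and replace $B_k$ by $S^{-1}B_kS^{-1}$. Relations (1)–(4) are preserved. So are (A1)–(A3), with a new Lipschitz constant and with $\varrho$ divided by $\kappa=\|S\|\|S^{-1}\|$. Each ratio $q_k$ changes by a factor of at most $\kappa$. We may therefore suppose that

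$$x^*=0,\qquad G(x)=I+{\rm O}(\|x\|),\qquad g(x)=x+{\rm O}(\|x\|^2). \tag{9}$$

Recall that $\psi(B)=\operatorname{tr}B+\operatorname{tr}B^{-1}$, and that now $q_k=\|x_{k+1}\|/\|x_k\|$.

**Lemma 4.1.** *Assume* (A1)–(A3) *and* (9). *For each $R>0$ there are $\varepsilon,c,C>0$ with the following property. If $B_k$ is symmetric positive definite, $\psi(B_k)\le R$ and $0<\|x_k\|\le\varepsilon$, then the step* (1), (4) *is well defined, $x_{k+1}\in D$, $B_{k+1}$ is positive definite, and*

$$\psi(B_{k+1})+c\,q_k^2\le\psi(B_k)+C\|x_k\|. \tag{10}$$

**Proof.** Write $r=\|x_k\|$, $B=B_k$ and $H=B^{-1}$. The constants in the O-terms, and the smallness required of $\varepsilon$, depend only on the problem, $\varrho$ and $R$.

We have $\|B\|,\|H\|\le R$. By (9), $0<\|g_k\|\le2r$, and so $0<\|\delta_k\|\le2Rr$. The segment from $x_k$ to $x_{k+1}$ thus lies within distance $(1+2R)r$ of the origin, and hence in $D$. Put $s=\delta_k/\|\delta_k\|$ and $z=\hat y_k/\|\delta_k\|$. By (9) and Lemma 2.1,

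$$\|s\|=1,\qquad z=s+{\rm O}(r). \tag{11}$$

In particular $s^{\rm T}z\ge1/2$. Scaling both vectors by the same factor does not change (3), so $B_{k+1}=U(B,s,z,\mu_k)$. This matrix is positive definite by Lemma 3.1.

Take traces in (8) and insert (11) into (7). This gives

$$\begin{aligned}\operatorname{tr}B_{k+1}&\le\operatorname{tr}B+1-s^{\rm T}Bs+{\rm O}(r),\\ \operatorname{tr}B_{k+1}^{-1}&\le\operatorname{tr}H+1-s^{\rm T}Hs+{\rm O}(r).\end{aligned} \tag{12}$$

Adding the two lines, we obtain

$$\psi(B_{k+1})\le\psi(B)-s^{\rm T}(B+H-2I)s+{\rm O}(r). \tag{13}$$

Now $B+H-2I=(I-B)H(I-B)$ and $I/R\preceq H$. Moreover, by (1) and (9),

$$(I-B)\delta_k=\delta_k+g_k=x_{k+1}+{\rm O}(r^2).$$

Since $\|\delta_k\|\le 2Rr$ and $q_k\le1+2R$, it follows that

$$s^{\rm T}(B+H-2I)s\ \ge\ \frac{\|x_{k+1}+{\rm O}(r^2)\|^2}{R\,(2Rr)^2}\ =\ \frac{q_k^2}{4R^3}+{\rm O}(r).$$

With (13), this proves (10) for $c=1/(4R^3)$. □

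**Theorem 4.2.** *Assume* (A1)–(A3), *and let $0<m\le M$. There are $\varepsilon_0,K>0$, depending only on the problem, $\varrho$, $m$ and $M$, with the following property. Let $B_0$ be symmetric with $mI\preceq B_0\preceq MI$, and let $\|x_0-x^*\|\le\varepsilon_0$. Then, for any choice of $\mu_k\in[0,1]$, the iteration* (1), (4) *is well defined and stays in $D$, the matrices $B_k$ and $B_k^{-1}$ are positive definite and bounded, and*

$$\sum_k\left(\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\right)^2\le K, \tag{14}$$

*where the sum is over all steps taken. In particular, the iteration either stops at $x^*$ or converges to $x^*$ Q-superlinearly.*

**Proof.** We may assume (9), after adjusting $m$ and $M$. Put $R=1+n(M+1/m)$, so that $\psi(B_0)+1\le R$. Take $\varepsilon,c,C$ from Lemma 4.1 and set

$$K=R/c,\qquad \varepsilon_0={\rm e}^{-K}\min\{\varepsilon,1/(2C)\}.$$

We prove by induction that, until the iteration stops, $x_k\in D$, $B_k$ is positive definite and

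$$\psi(B_k)+c\sum_{i<k}q_i^2\le R. \tag{15}$$

This is clear for $k=0$. Suppose that it holds for all indices up to $k$. Since $2q\le1+q^2\le{\rm e}^{q^2}$ for every real $q$, we have for $j\le k$

$$\|x_j\|=\|x_0\|\prod_{i<j}q_i\le2^{-j}{\rm e}^{K}\|x_0\|\le2^{-j}\min\{\varepsilon,1/(2C)\}.$$

If $x_k=0$, the iteration stops. Otherwise Lemma 4.1 applies at steps $0,\dots,k$, and summing (10) gives

$$\psi(B_{k+1})+c\sum_{j\le k}q_j^2\le\psi(B_0)+C\sum_{j\le k}\|x_j\|\le\psi(B_0)+1\le R.$$

This completes the induction. Inequality (15) bounds $B_k$ and $B_k^{-1}$ and gives (14). If the iteration does not stop, then (14) forces $q_k\to0$. □

Theorems 4.4 and 4.6 of [12] are the two extreme cases.

**Corollary 4.3.** *Assume* (A1)–(A3), *and let $x_0$ be sufficiently close to $x^*$. Each of the following methods either stops at $x^*$ or converges to $x^*$ Q-superlinearly:*

(i) *the modified DFP method, given by* (1) *and $B_{k+1}=U(B_k,\delta_k,\hat y_k,1)$, with $B_0$ symmetric and sufficiently close to $G(x^*)$;*

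(ii) *the modified BFGS method, given by $x_{k+1}=x_k-H_kg_k$ and $H_{k+1}=U(H_k,\hat y_k,\delta_k,1)$, with $H_0$ symmetric and sufficiently close to $G(x^*)^{-1}$.*

**Proof.** Method (i) is (4) with $\mu_k\equiv1$. By Lemma 3.1, method (ii) is (4) with $\mu_k\equiv0$ and $B_k=H_k^{-1}$. Apply Theorem 4.2 with any $0<m<M$ such that the eigenvalues of $G(x^*)$ lie in $(m,M)$. □

Assumption (A3) enters only in (11), where $\psi(B_k)\le R$ and the step is already known to lie near $x^*$. It is therefore automatic for the three choices $u_k=\delta_k$, $u_k=y_k$ and $u_k=\pm g_k$ tested in [12]. In each case $u_k=\pm A\delta_k$, where $A$ is $I$, $\int_0^1G_t\,{\rm d}t$ or $B_k$, respectively. These matrices are positive definite, with condition numbers bounded in terms of $G(x^*)$ and $R$, and the reciprocal of that bound serves as $\varrho$. Dropping $\theta_k$ from (2) gives the same proof for the usual methods.

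Finally, the arithmetic–geometric mean inequality, used as in [8], turns (14) into

$$\|x_k-x^*\|\le(K/k)^{k/2}\|x_0-x^*\|,\qquad k\ge1.$$

Our constants are crude: $K$ grows with $n$, and $\varepsilon_0$ contains the factor ${\rm e}^{-K}$. This does not affect the qualitative theorem of [12]. For the usual methods, much sharper constants are obtained by the longer analyses in [6,8,9].
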